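# No Local Algorithm Finds and Only Finds Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Several algorithms for differentiable games are built so that their stable critical points are exactly the differential Nash equilibria. We ask whether these equilibria can be the *only attractors* of an algorithm, as local minima are for gradient descent. We prove that they cannot. If a dynamics is driven by finitely many derivatives of the losses and is asymptotically stable in the game $|x|^2-|y|^2$, then it has a robust non-Nash attractor in some zero-sum game with a unique Nash equilibrium. We then classify what is possible: in general-sum games, the only nontrivial condition on the game Jacobian that can be found and only found is the sign of its determinant. Under a mild assumption on the algorithm, spurious attractors remain unavoidable even when both players' losses are strongly convex. Finally, we show that limit cycles are not the cause, by giving an explicit dynamics that has no cycle in any game with two scalar players.

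## 1 Introduction

Gradient descent comes with two guarantees. Every nondegenerate local minimum attracts nearby trajectories. Also, when all critical points are nondegenerate, almost every bounded trajectory ends at a local minimum (Lee et al., 2016). The second guarantee is what justifies starting from a random point.

In games, gradient descent-ascent (GDA) has neither property, and a line of work has tried to restore them. Mazumdar et al. (2019), Adolphs et al. (2019) and Gupta et al. (2024) modify GDA so that, in zero-sum games, only Nash equilibria are stable critical points. Bao & Zhang (2023) reach general-sum games with double Follow-the-Ridge (double-FTR). All of these results describe the linearization at fixed points, and do not exclude other attractors. On the negative side, Hsieh et al. (2021) and Letcher (2021) exhibit spurious attractors for particular families of algorithms. This leaves open whether a better correction term, perhaps using higher derivatives, could remove them all.

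We show that no such term exists. Our main tool is a *decoy*: a game that looks exactly like a Nash equilibrium from outside a ball, but has no Nash equilibrium inside it. An algorithm that is drawn to the equilibrium is also drawn to the decoy, and cannot leave. Local minima have no decoys, which explains the difference between optimization and games.

Section 2 defines local algorithms and recalls the guarantee of double-FTR. Section 3 states the impossibility theorem, the classification of solution concepts, the result for convex players and the cycle-free dynamics. Section 4 draws consequences for existing algorithms, and Section 5 discusses earlier impossibility results. Proofs are in Appendix A.

## 2 Background

### 2.1 Games, equilibria and local algorithms

Player 1 minimizes $f(x,y)$ over $x\in\mathbb R^n$, and player 2 maximizes $g(x,y)$ over $y\in\mathbb R^m$. Here $n,m\ge1$ and $f,g$ are smooth. The game is zero-sum if $g=f$. We write $z=(x,y)$, $d=n+m$, $x=(x_1,x')$, $y=(y_1,y')$, and
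$$\omega=(\nabla_xf,\,-\nabla_yg),\qquad J=\partial\omega/\partial z .$$

A *critical point* is a zero of $\omega$. It is *nondegenerate* if $J$ is invertible there. It is a *differential Nash equilibrium* (DNE) if $\nabla^2_{xx}f\succ0$ and $\nabla^2_{yy}g\prec0$. A *local Nash equilibrium* is a point where neither player gains from a small unilateral move. It must be a critical point with $\nabla^2_{xx}f\succeq0$ and $\nabla^2_{yy}g\preceq0$.

**Definition 2.1 (Local algorithm).** A local algorithm assigns to each game the dynamics
$$\dot z=F(z)=\Phi\big(z,\ j^kf(z),\ j^kg(z)\big),$$
where $j^kf(z)$ lists all derivatives of $f$ at $z$ of order at most $k$. The integer $k\ge2$ and the $C^1$ function $\Phi$ are arbitrary, but do not depend on the game.

The players may share all their information, and need not act in their own interest. The algorithm may have rest points that are not critical points. Discrete time and memory are treated in Section 3.5.

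**Definition 2.2 (Trap).** A trap is a nonempty compact set $N$ such that every trajectory starting in $N$ lies in the interior of $N$ at all positive times. It is *spurious* if it contains no local Nash equilibrium.

Every trap contains an attractor, that is, a nonempty compact asymptotically stable invariant set. Every neighbourhood of an attractor contains a trap. So spurious traps exist exactly when spurious attractors do.

**Definition 2.3 (Finding and only finding).** Fix the class of general-sum games or the class of zero-sum games. Let $\mathcal J$ be the set of invertible matrices that occur as $J$ in that class. A *solution concept* is a subset $\mathcal S\subset\mathcal J$, and an *$\mathcal S$-point* is a critical point with $J\in\mathcal S$. An algorithm

- *finds* $\mathcal S$ if every $\mathcal S$-point of every game is asymptotically stable;
- *only finds* $\mathcal S$ if, in every game whose critical points are all nondegenerate, the trajectory from almost every initial point either converges to an $\mathcal S$-point or is unbounded.

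Unbounded trajectories are allowed because a game may have no $\mathcal S$-point. In this sense, gradient flow on $f$ finds and only finds the local minima of $f$.

### 2.2 Issues with fixed-point guarantees

With equal learning rates, the continuous-time form of double-FTR is
$$\dot z=-\begin{bmatrix}(\nabla^2_{xx}f)^{-1}&0\\0&-(\nabla^2_{yy}g)^{-1}\end{bmatrix}J^\top\omega. \tag{1}$$
Damping the inverses makes it a local algorithm. Bao & Zhang (2023) show that its strictly stable fixed points are the DNE, under two conditions:

- **(A1)** $\nabla^2_{xx}f$ and $\nabla^2_{yy}g$ are invertible everywhere.
- **(A2)** $J$ is invertible at every fixed point of the algorithm.

Neither condition is generic. For example, take $f=\frac12(x-y)^2+x(1+y^2)$ and $g=-\frac12(x-y)^2$. Then (1) is gradient flow on $\frac12|\omega|^2$. It has a hyperbolic sink at $(-\frac12,0)$, where $\omega\neq0$, and this sink survives perturbation. We will see that such failures are not specific to (1).

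## 3 Decoy equilibria

### 3.1 Spurious attractors in zero-sum games

Let $q(x,y)=\frac12|x|^2-\frac12|y|^2$. In this zero-sum game the players do not interact, and the origin is a DNE. Our main result asks only that the algorithm handle this one game.

**Theorem 1.** *Suppose a local algorithm makes the origin asymptotically stable in the game $q$. Then there is a zero-sum game with the following properties.*

1. *It has exactly one local Nash equilibrium, which is a DNE and a strict global Nash equilibrium.*
2. *The algorithm has a spurious trap $N$.*
3. *The algorithm has a spurious trap inside $N$ in every game that is sufficiently $C^k$-close to this one on $N$.*

In particular, no local algorithm finds and only finds DNE. By part 3, spurious traps also occur in polynomial games.

The proof uses the path of quadratic games
$$q_s=\tfrac12\cos(\pi s)\,(x_1^2-y_1^2)+\sin(\pi s)\,x_1y_1+\tfrac12|x'|^2-\tfrac12|y'|^2,\qquad s\in[0,1]. \tag{2}$$
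All of their Hessians have eigenvalues $\pm1$. The origin is a DNE of $q_0=q$, while in $q_1$ both players want to leave it. The decoy lets $s$ rise slowly from $0$ to $1$ as $z$ approaches the origin.

**Remark 1.** The failure is not caused by ill-conditioning. For any $\delta>0$, the proof gives a game whose Hessian has all singular values in $[1-\delta,1+\delta]$ throughout $N$.

Nor must the decoy be small. If the algorithm also converges from every initial point in the game $q$, the decoy can be given any radius $r$. On $N$, the derivatives of order $j\ge3$ are then $O(r^{2-j})$. Moreover, every point of $N$ has either $|\omega|\ge cr$ or $\partial^2_{x_1x_1}f=-1$, with $c>0$ independent of $r$. So for large $r$ the equilibrium conditions do not hold even approximately in $N$.

The game in Theorem 1 depends on the algorithm. For algorithms without a preferred origin, a single random game defeats them all.

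**Corollary 1 (Almost every game).** *Let $f=g$ be the centered Gaussian field with covariance $e^{-|z-z'|^2/2}$. With probability one, the following holds simultaneously for all algorithms as in Theorem 1 whose $\Phi$ does not depend explicitly on $z$. There is $c>0$, depending on the algorithm, such that for all large $R$ the ball of radius $R$ contains at least $cR^d$ disjoint spurious traps.*

*Proof.* The field is $e^{-|z|^2/2}\sum_\alpha\xi_\alpha z^\alpha/\sqrt{\alpha!}$ with independent standard Gaussians $\xi_\alpha$. Its law therefore gives positive mass to every nonempty open subset of $C^\infty(\mathbb R^d)$, with the topology of local convergence of all derivatives. It is ergodic under integer translations because its covariance decays. Hence, almost surely, its translates visit each member of a countable base with positive density. Each algorithm fails on an open set by Theorem 1(3), and that set contains a member of the base. The resulting traps have bounded diameter, so a fixed fraction of them are disjoint. □

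### 3.2 General solution concepts

One might hope to escape Theorem 1 by changing the notion of equilibrium. The next result shows how little room there is.

**Theorem 2.**

*(a) If a local algorithm finds and only finds $\mathcal S$, then $\mathcal S$ is a union of connected components of $\mathcal J$. In zero-sum games, membership in $\mathcal S$ can therefore depend only on the number of negative eigenvalues of $\nabla^2f$.*

*(b) In general-sum games of any dimension, a solution concept other than $\emptyset$ and $\mathcal J$ can be found and only found by a local algorithm if and only if it is $\{\det J>0\}$ or $\{\det J<0\}$.*

The path (2) shows that part (a) rules out DNE, strict local minimax points (Jin et al., 2020) and the linearly stable points of GDA. Local minima are not ruled out, because the positive definite matrices form a whole component of the invertible symmetric matrices.

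The two concepts in part (b) are achieved by
$$\dot z=\mp\operatorname{adj}(J)\,\omega+|\omega|^d z, \tag{3}$$
where $\operatorname{adj}$ is the adjugate. The first term is the global Newton flow of Branin (1972) and Smale (1976). The second makes the density argument of Rantzer (2001) applicable.

### 3.3 Convex games

Call a game *convex* if $\nabla^2_{xx}f\succeq cI$ and $\nabla^2_{yy}g\preceq-cI$ everywhere, for some $c>0$. Then every critical point is a DNE and a global Nash equilibrium, so the decoy of Section 3.1 is unavailable. This is essentially the setting of (A1): under (A1) the two Hessians have constant signature, so one DNE makes them definite everywhere.

A different obstruction appears here. Consider the coordination game
$$f_0=\tfrac12(x_1-y_1)^2+\tfrac12|x'|^2,\qquad g_0=-\tfrac12(x_1-y_1)^2-\tfrac12|y'|^2. \tag{4}$$
Its equilibria form the line $x_1=y_1$, $x'=0$, $y'=0$.

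**Assumption 1.** In the game (4), every equilibrium is a rest point of the algorithm, and $DF(0)$ has $d-1$ eigenvalues with negative real part.

This asks for a linear rate of convergence in one convex potential game. Double-FTR satisfies it, since there $DF(0)=-J^\top J$.

**Theorem 3.** *Suppose a local algorithm satisfies Assumption 1 and makes every nondegenerate DNE of every convex game asymptotically stable. Then there is a convex game with a unique Nash equilibrium in which the algorithm has a trap containing no critical point. Such a trap also exists in every game that is sufficiently $C^k$-close on that trap.*

The algorithm only needs to be defined on convex games. The proof encloses two equilibria with opposite signs of $\det J$ in one trap, and then cancels them without disturbing its boundary.

### 3.4 Removing limit cycles in the plane

The counterexamples of Hsieh et al. (2021) and Letcher (2021) center on limit cycles in games with two scalar players. In such games, cycles can be avoided altogether. Identify $\mathbb R^2$ with $\mathbb C$, and consider
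$$\dot z=\omega^2-2\operatorname{adj}(J)\,\omega, \tag{5}$$
where $\omega^2$ is the complex square. Unlike (3), this rule has no preferred origin.

**Theorem 4.** *Let $n=m=1$. In every game, every limit point of a bounded trajectory of (5) is a rest point. In particular, (5) has no nonconstant periodic orbit. Furthermore, it finds and only finds $\{\det J>0\}$.*

In planar zero-sum games, $\det J>0$ means that $f$ has a saddle. Thus saddles can be found and only found, without any cycling. What cannot be enforced is that the saddle be aligned with the players' axes.

### 3.5 Discrete time, memory and more players

Consider an algorithm given by continuous update maps $T_f$ on states $(z,\mu)\in\mathbb R^{d+p}$, where $\mu$ is its memory. We replace Definition 2.1 by the following condition.

**Assumption 2.** Suppose zero-sum games $f_r$ agree with $f$ outside the ball of radius $r$ about a critical point of $f$, and have uniformly bounded Hessians inside it. Then $T_{f_r}\to T_f$ uniformly on compact sets as $r\to0$.

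This holds whenever the update is built continuously from finitely many evaluations of $f$, $\nabla f$ and $P(\nabla^2f)\nabla f$ with $P$ continuous, since each of these converges uniformly. The evaluation points can be anywhere. Extragradient, optimistic GDA, momentum and damped double-FTR are all covered, with fixed learning rates.

**Proposition 1.** *Under Assumption 2, let $f$ be a zero-sum game equal to $q$ near the origin, and let $(0,\mu^*)$ be an asymptotically stable fixed point of $T_f$. Let $\delta>0$. Then $f$ can be changed in an arbitrarily small ball, keeping $\|\nabla^2f\|\le1+\delta$ there, so that from an open set of initial states the iterates $z_t$ stay forever in a closed ball containing no local Nash equilibrium.*

The proof that $\mathcal S$ is a union of components works for any number of players. Running the path (2) between two of them shows that DNE cannot be found and only found with more players either.

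## 4 Connection with other algorithms

Theorem 1 applies to damped double-FTR with any $C^1$ preconditioner of the kind allowed by Bao & Zhang (2023). It also applies to smooth versions of local symplectic surgery (Mazumdar et al., 2019). These methods are designed to make the center of the decoy unstable, but that does not let them leave the trap. When the center is linearly unstable, the center-stable manifold theorem shows that almost every trapped trajectory converges to no critical point at all.

The two conditions of Section 2.2 correspond to our two obstructions. In the trap of Theorem 1, $J$ is invertible everywhere but (A1) fails. In the game of Theorem 3, (A1) holds everywhere but $J$ is singular somewhere.

Theorem 3 also identifies a cost of letting both players act as followers. Suppose the game is convex, $m=1$, and only player 1 uses the ridge correction of Wang et al. (2020):
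$$\dot y=\nabla_yg,\qquad \dot x=-\nabla_xf-(\nabla^2_{xx}f)^{-1}\nabla^2_{xy}f\,\dot y .$$
Then $\frac{d}{dt}\nabla_xf=-\nabla^2_{xx}f\,\nabla_xf$. So bounded trajectories approach the invariant curve $\nabla_xf=0$, on which every compact invariant set contains a rest point. Hence every trap contains a Nash equilibrium. This algorithm satisfies Assumption 1, but DNE with $\det J<0$ are unstable for it. Double-FTR stabilizes those too, and by Theorem 3 that forces spurious attractors.

## 5 Related work

The closest results are those of Hsieh et al. (2021) and Letcher (2021). The first shows that a broad family of stochastic methods inherits the spurious attractors of the GDA flow. It does not cover methods with a different limiting flow. The second constructs games whose only critical point is a strict maximum. There, no algorithm can converge if it rests only at critical points and avoids strict maxima, and boundedness is checked for a list of methods. Our decoy shares with Letcher's games the use of a single non-Nash critical point. The difference is that confinement follows from convergence on $q$, so it holds for every algorithm, and in games that do have an equilibrium.

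Hart & Mas-Colell (2003) prove an impossibility theorem for uncoupled dynamics. Milionis et al. (2023) and Soleymani et al. (2026) allow coupled dynamics, but use games with a continuum of equilibria and require convergence from every initial point. Our failures occur on open sets of games and open sets of initial points. Demichelis & Ritzberger (2003) relate stability to the index of an equilibrium. Such index arguments can force extra rest points, whereas Theorem 3 forces an extra attractor.

Related limits are known for discrete price adjustment (Saari, 1985), for rational root-finding iterations (McMullen, 1987) and for specific saddle search methods (Levitt & Ortner, 2017). The proof of Theorem 4 uses the equation of the Prytz planimeter, viewed as a connection in the manner of Foote (1998).

## 6 Conclusion

No local algorithm has the differential Nash equilibria as its only attractors, even in zero-sum games. In general-sum games, the sign of $\det J$ is the only nontrivial Jacobian condition that admits the guarantees of gradient descent. In the plane it admits them without cycles.

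Some questions remain. We do not know whether Assumption 1 can be dropped from Theorem 3, or whether the trivial concept $\mathcal S=\mathcal J$ can be found and only found. We also have no full converse to Theorem 2(a) for zero-sum games. The positive results do not prevent trajectories from escaping to infinity, and the negative results do not cover global search by restarts.

## References

- L. Adolphs, H. Daneshmand, A. Lucchi, and T. Hofmann. Local saddle point optimization: A curvature exploitation approach. *AISTATS*, 2019.
- X. Bao and G. Zhang. Finding and only finding differential Nash equilibria by both pretending to be a follower. *TMLR*, 2023.
- F. H. Branin. Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM J. Res. Dev.*, 1972.
- S. Demichelis and K. Ritzberger. From evolutionary to strategic stability. *J. Econ. Theory*, 2003.
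- R. L. Foote. Geometry of the Prytz planimeter. *Rep. Math. Phys.*, 1998.
- K. Gupta, X. Liu, R. Allen, U. Topcu, and D. Fridovich-Keil. Second-order algorithms for finding local Nash equilibria in zero-sum games. arXiv:2406.03565, 2024.
- S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *Amer. Econ. Rev.*, 2003.
- Y.-P. Hsieh, P. Mertikopoulos, and V. Cevher. The limits of min-max optimization algorithms: Convergence to spurious non-critical sets. *ICML*, 2021.
- C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.
- J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- A. Letcher. On the impossibility of global convergence in multi-loss optimization. *ICLR*, 2021.
- A. Levitt and C. Ortner. Convergence and cycling in walker-type saddle search algorithms. *SIAM J. Numer. Anal.*, 2017.
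- E. Mazumdar, M. I. Jordan, and S. S. Sastry. On finding local Nash equilibria (and only local Nash equilibria) in zero-sum games. arXiv:1901.00838, 2019.
- C. McMullen. Families of rational maps and iterative root-finding algorithms. *Ann. of Math.*, 1987.
- J. Milionis, C. Papadimitriou, G. Piliouras, and K. Spendlove. An impossibility theorem in game dynamics. *PNAS*, 2023.
- A. Rantzer. A dual to Lyapunov's stability theorem. *Systems Control Lett.*, 2001.
- D. G. Saari. Iterative price mechanisms. *Econometrica*, 1985.
- S. Smale. A convergent process of price adjustment and global Newton methods. *J. Math. Econ.*, 1976.
- A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.
- Y. Wang, G. Zhang, and J. Ba. On solving minimax optimization locally: A follow-the-ridge approach. *ICLR*, 2020.
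- F. W. Wilson. Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.*, 1969.

## A Deferred proofs

We write $\varphi_t$ for the flow of $F$, and $B_r$ for the closed ball of radius $r$ about the origin.

### A.1 Traps and decoys

We use the converse Lyapunov theorem (Wilson, 1969). If $A$ is an attractor of a $C^1$ field $F$, there is a smooth proper function $V$ from its basin to $[0,\infty)$ that vanishes exactly on $A$ and satisfies $\nabla V\cdot F<0$ off $A$.

**Lemma 1.**

*(a) An asymptotically stable rest point lies in the interior of arbitrarily small traps. Every compact subset of its basin lies in the interior of a trap.*

*(b) A trap $N$ remains a trap if the game is changed only in a compact subset of the interior of $N$.*

*(c) Every trap contains a set that is a trap for all $C^1$ fields uniformly close to $F$ on it.*

*Proof.* (a) Take sublevel sets of $V$.

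(b) The old and new fields agree near $\partial N$. So a new trajectory starting on $\partial N$ enters the interior at once. If a new trajectory reached $\partial N$ from the interior, its last short piece would be an old trajectory doing the same, which is impossible.

(c) The set $\bigcap_{t\ge0}\varphi_t(N)$ is an attractor in the interior of $N$. Take a small sublevel set of its Lyapunov function. The inequality $\nabla V\cdot F<0$ on the compact boundary survives small changes of $F$. □

The next lemma uses a standard logarithmic cutoff.

**Lemma 2 (Decoy).** *Let $(f_s,g_s)$, $s\in[0,1]$, be a smooth path of homogeneous quadratic games with invertible Jacobians $J_s$. For all $r,\delta>0$ there is a smooth game that equals $(f_0,g_0)$ outside $B_r$, equals $(f_1,g_1)$ near the origin, and has the origin as its only critical point. At each point its Hessians are within $\delta$ of those of some $(f_s,g_s)$. It is zero-sum if the path is.*

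*Proof.* Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\kappa<1$ put
$$s(z)=\sigma\big(\kappa\log(r/|z|)\big),\qquad f(z)=f_{s(z)}(z),\qquad g(z)=g_{s(z)}(z).$$
Here $s=1$ on $B_{re^{-1/\kappa}}$, including the origin by convention. We have $|\nabla s|\le C\kappa/|z|$ and $\|\nabla^2s\|\le C\kappa/|z|^2$. The $s$-derivatives of $f_s$ and $g_s$ are quadratic forms with bounded coefficients. Hence
$$\omega(z)=J_{s(z)}z+O(\kappa|z|),$$
and the Hessians differ from those of $(f_{s(z)},g_{s(z)})$ by $O(\kappa)$. Take $\kappa$ small compared with $\delta$ and with $\min_s\sigma_{\min}(J_s)$. □

### A.2 Proof of Theorem 1

**Placing a true equilibrium.** By Lemma 1(a), the game $q$ has a trap $N$ with the origin in its interior. Choose $R$ with $N\subset B_R$, and let $p=(3Re_1,3Re_1)$. Take a smooth $f$ that equals $q$ near $B_R$ and equals $q(z-p)$ near $\{|z|\ge2R\}$. Morse functions are dense, so after a perturbation supported in $R<|z|<2R$ we may assume that all critical points of $f$ are nondegenerate. There are then finitely many.

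Unilateral deviations from $p$ never meet $B_{2R}$. Hence $p$ is a DNE and a strict global Nash equilibrium.

**Removing unwanted equilibria.** Consider a critical point $\bar z$ other than $0$ and $p$. If its Hessian is positive definite, it is not a local Nash equilibrium. Otherwise the Hessian has a unit eigenvector $v$ with negative eigenvalue.

In that case, use a cutoff in a small ball to replace $f$ near $\bar z$ by its quadratic Taylor polynomial $f(\bar z)+Q(z-\bar z)$. The gradient changes by $O(|z-\bar z|^2)$, so no critical point is created. Let $O_s$ be a path of rotations with $O_0=I$, where $O_1$ sends the $x_1$-direction to $v$. Apply Lemma 2 at $\bar z$ to the path $Q\circ O_s$. Afterwards $\partial^2_{x_1x_1}f(\bar z)<0$, so $\bar z$ is not a local Nash equilibrium. All of these changes can be made inside $R<|z|<2R$.

**Planting the decoy.** Choose $r$ with $B_r$ in the interior of $N$, and apply Lemma 2 at the origin with the path (2). By Lemma 1(b), $N$ is still a trap. Its only critical point is the origin, where $\partial^2_{x_1x_1}f=-1$. This proves parts 1 and 2.

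At every point of $N$, either $\omega\ne0$ or $\partial^2_{x_1x_1}f<0$. By compactness this survives $C^2$-small changes of the game. Together with Lemma 1(c), it proves part 3. □

For Remark 1, global convergence allows any $r$ by Lemma 1(a). The decoy of radius $r$ is $r^2\tilde f(z/r)$, where $\tilde f$ is the decoy of radius $1$. The stated bounds follow by scaling.

### A.3 Proof of Theorem 2

**Part (a).** Suppose $J_0\in\mathcal S$ and $J_1\notin\mathcal S$ lie in the same component of $\mathcal J$. Since $\mathcal J$ is an open subset of a vector space, they are joined by a smooth path in $\mathcal J$.

This path comes from a path of quadratic games. In the zero-sum case, $J$ determines $\nabla^2f$. In the general-sum case, $J=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ with $A,D$ symmetric, and we take
$$f=\tfrac12x^\top Ax+x^\top By,\qquad g=-\tfrac12y^\top Dy-y^\top Cx .$$

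The origin is asymptotically stable in the first game of the path. Lemmas 1 and 2 give a game with a trap, whose only critical point has Jacobian $J_1$. The trap has nonempty interior, so the algorithm does not only find $\mathcal S$. The statement on zero-sum games follows because the components of the invertible symmetric matrices are given by their signature.

**Part (b), necessity.** By part (a), it suffices to show that the components of $\mathcal J$ are $\{\det J>0\}$ and $\{\det J<0\}$. By symmetry assume $n\le m$. After a small perturbation, $D$ is invertible and $B$ has rank $n$. Then $J$ is invertible exactly when $S=A-BD^{-1}C$ is.

The affine map $C\mapsto S$ is onto the $n\times n$ matrices. So by varying $C$ we can move $S$ through invertible matrices to a diagonal one. Now replace $(A,B,C)$ by $(S+t^2(A-S),\,tB,\,tC)$ and let $t$ fall from $1$ to $0$. The first block stays symmetric and the Schur complement stays equal to $S$. Rotating $D$ and rescaling, we reach a diagonal matrix with entries $\pm1$.

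The $2\times2$ block of any pair $(x_i,y_j)$ is unconstrained. Multiplying it by rotations through angles from $0$ to $\pi$ flips both of its signs. These flips connect any two sign patterns with the same product.

**Part (b), sufficiency.** We treat the upper sign in (3); the other is identical. At a critical point, $F=0$ and $DF=-(\det J)I$. So the point is a sink if $\det J>0$ and a source if $\det J<0$.

For any vector field $Y$, Piola's identity gives
$$\operatorname{div}\big(\operatorname{adj}(J)\,Y(\omega)\big)=(\det J)\,(\operatorname{div}Y)(\omega).$$
The field $Y(w)=w/|w|^d$ is divergence-free. Hence $\operatorname{div}(F/|\omega|^d)=d$ wherever $\omega\ne0$.

Let $\nu$ be the measure with density $|\omega|^{-d}$. Let $K_j=\{|z|\le j,\ |\omega|\ge1/j\}$, and let $E_j$ be the closed set of points whose forward trajectory stays in $K_j$. By Liouville's formula,
$$\frac{d}{dt}\,\nu(\varphi_tE_j)=d\cdot\operatorname{vol}(\varphi_tE_j)\ \ge\ d\,j^{-d}\,\nu(\varphi_tE_j).$$
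Since $\nu(\varphi_tE_j)\le\nu(K_j)<\infty$ for all $t$, the set $E_j$ is null.

So almost every bounded trajectory has a critical point in its closure. Suppose all critical points are nondegenerate. A nonconstant forward trajectory stays away from sources, so that critical point is a sink and the trajectory converges to it. □

### A.4 Proof of Theorem 3

Let $e=(e_1,e_1)$ span the line of equilibria of (4), and let $L=DF(0)$ in that game. By Assumption 1, $Le=0$, and the stable subspace $E$ of $L$ is complementary to $e$. Choose an inner product on $E$ and $a>0$ with $\langle w,Lw\rangle\le-a\|w\|^2$. For $z=\tau e+w$ with $w\in E$, define
$$\|z\|_*=|\tau|+\|w\|.$$
Choose $\rho\in(0,\frac15)$ such that $\|DF-L\|_*\le a/8$ on the double cone $K=\{\|z\|_*\le\rho\}$, in the induced operator norm. Its tips are $p_\pm=\pm\rho e$.

**Two equilibria in one trap.** Put
$$\phi(s)=(\rho^2-s^2)(1-s),\qquad f_\epsilon=f_0+\epsilon x_1\phi(y_1).$$
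The game $(f_\epsilon,g_0)$ is convex. Its critical points are the points $se$ with $\phi(s)=0$, namely $p_\pm$ and $e$. At each, $\det J=\epsilon\phi'(s)\neq0$, so each is asymptotically stable. For small $\epsilon>0$, the field of this game satisfies $\|DF-L\|_*\le a/4$ on $K$.

Let $z=\tau e+w\in\partial K$ with $w\ne0$, and let $p$ be the nearer tip. Then $\|z-p\|_*=2\|w\|$. Since $F(p)=0$ and $K$ is convex,
$$F(z)=Lw+\xi,\qquad \|\xi\|_*\le\tfrac a2\|w\| .$$
Along the flow this gives
$$|\dot\tau|+\frac{d}{dt}\|w\|\le-\tfrac a2\|w\|<0 .$$
So $\|\cdot\|_*$ strictly decreases near every boundary point of $K$ other than the tips, which are rest points.

By Lemma 1(a), choose small traps $N_\pm$ with $p_\pm$ in their interiors. Then $N=K\cup N_+\cup N_-$ is a trap, and it does not contain $e$.

**Cancelling the two equilibria.** Let $v=(x_1-y_1,x',y')$, so that $|v|=|z-y_1e|$. For $0<\eta<\rho$, put $b(s)=(\rho+2\eta)^2-s^2$ and
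$$Z=\{\,|y_1|\le\rho+\eta,\ \ |v|\le c\,b(y_1)\,\}.$$

We check that $Z$ lies in the interior of $N$. If $|s|\le\rho-\eta$, then $b(s)\le3(\rho-|s|)$. So for a constant $c>0$ depending only on the norm $\|\cdot\|_*$, the part of $Z$ with $|y_1|\le\rho-\eta$ lies in the interior of $K$. The rest of $Z$ is within $O(\eta)$ of $p_\pm$, so it lies in the interior of $N_\pm$ once $\eta$ is small.

Let $\zeta\ge0$ be smooth, equal to $1$ on $[-\rho,\rho]$ and supported in $(-\rho-\eta,\rho+\eta)$. Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $(-1,1)$. Define
$$h(z)=-2\epsilon\,\zeta(y_1)\,b(y_1)\,(x_1-y_1)\;\chi\!\left(\frac{|v|^2}{c^2\,b(y_1)^2}\right),$$
extended by zero. This function is smooth and supported in $Z$.

Derivatives in $x$ do not act on $\zeta$ or $b$. By scaling, $\|\nabla^2_{xx}h\|\le C\epsilon/c$, where $C$ depends only on $\chi$. We may therefore fix $\epsilon$ so that this is at most $\frac12$, and choose $N_\pm$ and $\eta$ afterwards. Then $(f_\epsilon+h,g_0)$ is convex, and $N$ is a trap for it by Lemma 1(b).

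It remains to locate its critical points. Player 2's condition gives $y_1=x_1$ and $y'=0$. Player 1's loss is even and strictly convex in $x'$, which gives $x'=0$. At the point $se$, the remaining condition is
$$\phi(s)-2\zeta(s)b(s)=0 .$$
The left side is negative on $[-\rho,\rho]$, because $\phi\le2(\rho^2-s^2)<2b$ there. It is negative at all other $s<1$, because $\phi<0$ there. For $s\ge1$ it equals $\phi(s)$. So $e$ is the only critical point, and it lies outside $N$. Persistence follows from Lemma 1(c). □

### A.5 Proof of Theorem 4

Along a smooth plane path $\gamma$, consider the planimeter equation for a real unknown $U$:
$$\dot U=\langle ie^{iU},\dot\gamma\rangle. \tag{6}$$
It is unchanged by reparametrizing or reversing the path.

Let $\gamma(s,t)$ be a family of paths, and let $U(s,t)$ solve (6) in $t$. Put $W=U_s-\langle ie^{iU},\gamma_s\rangle$. Differentiating gives $W_t=U_t\langle e^{iU},\gamma_s\rangle-U_s\langle e^{iU},\gamma_t\rangle$. Substituting for $U_t$ and $U_s$,
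$$W_t=-\langle e^{iU},\gamma_t\rangle\,W+\det(\gamma_s,\gamma_t). \tag{7}$$

**Lemma 3.** *Over one counterclockwise circuit of a smooth Jordan curve, every solution of (6) increases by an amount in $(0,4\pi)$.*

*Proof.* By the smooth Schoenflies theorem, the curve is $t\mapsto\Psi(e^{it})$ for a diffeomorphism $\Psi$ of the plane that is the identity outside a compact set. Let $\gamma(s,t)=\Psi(se^{it})$, so that $\det(\gamma_s,\gamma_t)>0$ for $s>0$.

Let $U(s,0)$ solve (6) along $s\mapsto\gamma(s,0)$, with the given initial value at $s=1$. Extend it in $t$ by (6). Then $W(s,0)=0$, so (7) gives $W(s,2\pi)>0$ for $s>0$. The increment $\Delta(s)=U(s,2\pi)-U(s,0)$ satisfies
$$\Delta'=W(s,2\pi)+\big\langle ie^{iU(s,0)}(e^{i\Delta}-1),\ \gamma_s(s,0)\big\rangle .$$
For each integer $j$, the last term is a continuous function of $s$ times $\Delta-2\pi j$. Hence, once $\Delta\ge2\pi j$, it exceeds $2\pi j$ for all larger $s$. Since $\Delta(0)=0$, we get $\Delta(1)>0$.

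For large $s$ the path is a round circle, and $\alpha=U-t$ solves $\dot\alpha=s\cos\alpha-1$. This equation has $2\pi$-periodically spaced rest points, so $\alpha$ changes by less than $2\pi$. Thus $\Delta(s)<4\pi$ for large $s$, which forces $\Delta(1)<4\pi$. □

Let $u=2\arg\omega$. It is defined up to $4\pi\mathbb Z$ wherever $\omega\ne0$. A direct computation gives $\operatorname{adj}(J)\omega=-i|\omega|^2\nabla\arg\omega$, so the field (5) is
$$F=|\omega|^2\,\big(e^{iu}+i\nabla u\big). \tag{8}$$
In particular, $\nabla u-ie^{iu}$ is orthogonal to $F$. Therefore $u$ solves (6) along every nonconstant trajectory.

**Limit points are rest points.** Suppose a bounded trajectory has a limit point $b$ with $F(b)\ne0$. Take a flow box $\beta:[-1,1]^2\to\mathbb R^2$ with $\beta(0,0)=b$, whose curves $t\mapsto\beta(s,t)$ are pieces of trajectories. The trajectory crosses the box infinitely often. By the Jordan curve theorem, the heights $s_1,s_2,\dots$ of its successive crossings are monotone, so they converge to $0$.

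Let $\ell:[-1,1]\to[0,1]$ be smooth, equal to $1$ near $-1$ and to $0$ near $1$. Let $\psi\ge0$ be a nonzero smooth bump supported in $(-1,1)$. For small $\lambda$, consider the path
$$t\mapsto\beta\big(s_{j+1}\ell(t)+s_j(1-\ell(t))+\lambda\psi(t),\ t\big).$$
Together with the trajectory from $\beta(s_j,1)$ to $\beta(s_{j+1},-1)$, it forms a smooth Jordan curve.

Fix a branch of $u$ on the box. Solve (6) along the path, starting from the value of $u$, and let $D_j(\lambda)$ be the final value of $U-u$. As $j\to\infty$, $D_j$ converges to the function $D$ obtained by setting $s_j=s_{j+1}=0$. We have $D(0)=0$, because that path is a trajectory.

Apply (7) with $\lambda$ as the parameter. The endpoints are fixed, and the forcing term $\psi\det D\beta$ has constant sign and is not identically zero. Hence $D'(0)\ne0$. By the intermediate value theorem, $D_j(\lambda)=0$ for some large $j$ and small $\lambda$.

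Around the corresponding Jordan curve, a solution of (6) starts and ends at values of $u$ at the same point. Its increment lies in $4\pi\mathbb Z$. This contradicts Lemma 3 for either orientation.

**Finding and only finding.** At a critical point, $DF=-2(\det J)I$. So nondegenerate critical points are isolated rest points, and they are sinks or sources according to the sign of $\det J$.

At any other rest point, (8) gives $\nabla u=ie^{iu}$. Hence
$$\operatorname{div}F=|\omega|^2\langle ie^{iu},\nabla u\rangle=|\omega|^2>0 .$$

Suppose all critical points are nondegenerate, and take a bounded trajectory that does not converge to a sink. Its limit set is a compact set of rest points at which $\operatorname{div}F>0$. So it eventually stays in one of the compact sets $\{|z|\le j,\ \operatorname{div}F\ge1/j\}$. The points that stay forever in such a set are null, since their volume would otherwise grow exponentially. Their preimages under $\varphi_1,\varphi_2,\dots$ are null as well. □

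### A.6 Proof of Proposition 1

Choose $\varrho>0$ with $f=q$ near $B_{2\varrho}$. By asymptotic stability, there is a closed ball $\mathcal B$ about $(0,\mu^*)$ whose iterates under $T_f$ all have $|z|\le\varrho$. There is also an integer $j$ such that $T_f^j(\mathcal B)$ lies in the interior of $\mathcal B$.

Let $f_r$ be $f$ with the decoy of Lemma 2 for the path (2) planted in $B_r$. By Assumption 2, for small $r$ the map $T_{f_r}^j$ still sends $\mathcal B$ into itself, and the intermediate iterates have $|z|\le2\varrho$. So the iterates from $\mathcal B$ stay in $B_{2\varrho}$ forever. The only critical point of $f_r$ there is the origin, which is not a local Nash equilibrium. □
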